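# A reflection proof of the regret bound for regularized online exponentially concave optimization

Claude

*Autonomous unpublished manuscript*

**Keywords:** Online learning; Exponential concavity; Proximal mapping; Regret bound; Symmetrization

## Abstract

In this paper, we revisit the proximal online Newton step (ProxONS) of Yang et al., which has $O(d\log T)$ regret when every loss is an exponentially concave (abbr. exp-concave) function plus a common convex regularizer. The usual analysis of such methods computes the cost of each Newton step through an inverse matrix, and then sums these costs by the elliptical potential lemma. We give a self-contained proof of the same bound, with the same constants, that needs neither stage. The main idea is that a Newton step multiplies a Gaussian density by $e^{-z-z^2/2}$, where $z$ is a centered linear function, and a reflection shows that this cannot increase the total mass. No determinant, eigenvalue, dual norm or relative entropy is used. Furthermore, one scalar inequality and Markov's inequality then give the high-probability $O(d\log T/T)$ rate for stochastic optimization.

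## 1. Introduction

Regularized online optimization models sequential learning under a fixed penalty, such as the $\ell_1$-norm. In round $t=1,\dots,T$, a learner picks a point $\mathbf x_t$ in a convex set $\mathcal K\subseteq\mathbb R^d$ and pays $F_t(\mathbf x_t)$, where

$$F_t(\mathbf x)=f_t(\mathbf x)+r(\mathbf x). \tag{1}$$

The convex function $r:\mathcal K\to\mathbb R$ is known in advance, whereas $f_t$ is revealed after the choice. The regret against $\mathbf x\in\mathcal K$ is $\sum_{t=1}^T(F_t(\mathbf x_t)-F_t(\mathbf x))$.

For exp-concave $f_t$ and $r=0$, the online Newton step (ONS) [2] has $O(d\log T)$ regret. The main theorem of Yang et al. [1] extends this guarantee to every convex $r$, by means of an algorithm called ProxONS. Their proof reduces the regret to

$$\sum_{t=1}^T\nabla f_t(\mathbf x_t)^\top A_t^{-1}\nabla f_t(\mathbf x_t), \tag{2}$$

where $A_t$ is the matrix kept by the algorithm. The factor $d\log T$ then comes from the elliptical potential lemma [2, Lemma 11], a separate result that bounds (2) through determinants and eigenvalues.

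In this paper, we prove the theorem without forming (2). We center a Gaussian density at the current decision and follow its value at the comparator. The Newton step produces two functions that are proportional to each other. To compare them, it is enough to compare their integrals, and by symmetry this comes down to $\cosh z\le e^{z^2/2}$. The dimension enters once, when we rescale the variable of integration. The only other lemmas are two standard convexity inequalities, which the existing proof also needs and which we prove in full.

**Organization.** Section 2 discusses earlier analyses and the ideas that we borrow. Section 3 recalls ProxONS and states its guarantees, Section 4 proves them, and Section 5 concludes. Since the algorithm is unchanged, we refer to [1] for experiments.

**Notation.** Vectors are bold, $I_d$ is the identity matrix, and $\|\mathbf x\|_Q^2=\mathbf x^\top Q\mathbf x$ for a symmetric positive definite $Q$. We write

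$$\operatorname{prox}_r^Q(\mathbf y)=\operatorname*{argmin}_{\mathbf x\in\mathcal K}\Big\{r(\mathbf x)+\tfrac12\|\mathbf x-\mathbf y\|_Q^2\Big\}.$$

Integrals without limits are over $\mathbb R^d$.

## 2. Related work

We first discuss proofs of regret bounds, and then their conversion to stochastic guarantees.

### 2.1. Regularized online optimization

The analysis through (2) is due to Hazan et al. [2], and the textbook treatments [3,4] follow it. So does the recent short analysis of a variant of ONS by Bai et al. [5], which uses the Sherman–Morrison formula, the matrix determinant lemma and an eigenvalue bound. Gupta et al. [6] obtain ONS from a general theorem on adaptive regularization, applied to a log-determinant potential. To accommodate a regularizer, one charges $r(\mathbf x_{t+1})$ to round $t$ and shifts the index at the end. We take this device from Duchi et al. [7] and Yang et al. [1].

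The work closest to ours interprets ONS as exponential weights with a Gaussian prior [8,9], and the Gaussian densities below come from that interpretation. The analysis of van der Hoeven et al. [9, Section 4] uses relative entropy and arrives again at a sum of the form (2). Van Erven and Koolen [8, Lemma 5] reach a log-determinant bound through relative entropy and a property that they call Gaussian exp-concavity [8, Lemma 10].

The integral estimate in our Lemma 3 is a centered form of that property. It has $z+z^2/2$ in place of their $z+z^2$, which is what yields the leading constant of [1]. We prove it by the symmetrization familiar from self-normalized sums; see de la Peña [10]. Our contribution is to observe that this symmetrization gives a pointwise inequality between Gaussian densities, which replaces both the matrix calculations and the relative entropy argument.

### 2.2. Regularized stochastic optimization

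Mahdavi et al. [11] prove a high-probability rate for averaged ONS, and Yang et al. [1] use two concentration lemmas from that work to treat ProxONS. For the unregularized problem, Mehta [12] gives a conversion that applies to general online learners, and Wintenberger [13] analyzes ONS with exponential martingale inequalities. We also use the standard exponential supermartingale method (see, e.g., Zhang [14]), and apply it once.

## 3. Main results

We recall the algorithm before stating its online and stochastic guarantees.

### 3.1. ProxONS

**Algorithm 1** (ProxONS [1]). Given $\beta,\epsilon>0$, choose $\mathbf x_1\in\operatorname{argmin}_{\mathbf x\in\mathcal K}r(\mathbf x)$ and set $A_0=\epsilon I_d$. For $t=1,\dots,T$, let $\mathbf g_t=\nabla f_t(\mathbf x_t)$ and

$$A_t=A_{t-1}+\mathbf g_t\mathbf g_t^\top,\qquad \mathbf y_{t+1}=\mathbf x_t-(\beta A_t)^{-1}\mathbf g_t,\qquad \mathbf x_{t+1}=\operatorname{prox}_r^{\beta A_t}(\mathbf y_{t+1}). \tag{3}$$

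As in [1], the minimizers are understood to exist. Under Assumption 3 below, this holds whenever $\mathcal K$ is closed and $r$ is lower semicontinuous.

### 3.2. Regret bound

The assumptions are those of [1], with constants $\alpha,G,D>0$.

**Assumption 1.** Each function $e^{-\alpha f_t}$ is concave on $\mathcal K$.

**Assumption 2.** $\|\nabla f_t(\mathbf x)\|_2\le G$ for all $t$ and all $\mathbf x\in\mathcal K$.

**Assumption 3.** $\|\mathbf x-\mathbf y\|_2\le D$ for all $\mathbf x,\mathbf y\in\mathcal K$.

Define

$$\gamma=\frac{1}{1/\alpha+GD},\qquad B_T=\frac{\beta\epsilon D^2}{2}+\frac{d}{2\beta}\ln\Big(1+\frac{G^2T}{\epsilon}\Big). \tag{4}$$

**Theorem 1.** *Let Assumptions 1–3 hold, and let $0<\beta\le\gamma$ and $\epsilon>0$. Then the regret of Algorithm 1 against every $\mathbf x\in\mathcal K$ is at most $B_T$. In particular, $\beta=\frac12\min\{\frac1{4GD},\alpha\}$ and $\epsilon=\frac1{\beta^2D^2}$ give*

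$$\sum_{t=1}^TF_t(\mathbf x_t)-\sum_{t=1}^TF_t(\mathbf x)\le\frac1{2\beta}+\frac d{2\beta}\ln\big(\beta^2G^2D^2T+1\big). \tag{5}$$

**Remark 1.** The particular choice of $\beta$ is allowed because $\max\{8GD,2/\alpha\}\ge GD+1/\alpha$. Inequality (5) is exactly Theorem 1 of [1]. The regularizer need not be differentiable or Lipschitz.

### 3.3. Application to stochastic optimization

Let $L(\mathbf x)=\mathbb E_{\xi\sim P}[f(\mathbf x;\xi)]$, and let $\mathbf x^*$ minimize $F=L+r$ on $\mathcal K$. Given independent samples $\xi_1,\dots,\xi_T$ from $P$, run Algorithm 1 with $f_t=f(\cdot;\xi_t)$ and return $\bar{\mathbf x}_T=\frac1T\sum_{t=1}^T\mathbf x_t$.

**Assumption 4.** Every function $f(\cdot;\xi)$ satisfies the conditions in Assumptions 1 and 2.

**Theorem 2.** *Let Assumptions 3 and 4 hold, and let $0<\beta\le\gamma/3$, $\epsilon>0$ and $\delta\in(0,1)$. Then, with probability at least $1-\delta$,*

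$$F(\bar{\mathbf x}_T)-F(\mathbf x^*)\le\frac{B_T}{T}+\frac{\ln(1/\delta)}{\beta T}. \tag{6}$$

**Remark 2.** Theorem 2 of [1] takes $\beta=\hat\beta/3$ and $\epsilon=1/(\hat\beta^2D^2)$, where $\hat\beta=\frac12\min\{\frac1{4GD},\alpha\}$. With these values, the right side of (6) is

$$\frac1{6\hat\beta T}+\frac{3d}{2\hat\beta T}\ln\big(\hat\beta^2G^2D^2T+1\big)+\frac{3\ln(1/\delta)}{\hat\beta T}.$$

The last term is smaller than the confidence terms in [1], which exceed $\frac{24}{\hat\beta T}\ln\frac{\sqrt{2T+1}}{\delta}$.

**Remark 3.** The factor $d$ in the middle term appears in the rate announced in [1], but is missing from its displayed bound (22). It cannot be dropped. Let $\mathcal K$ be the unit ball in dimension $d=4T$, and take $r=0$, $\mathbf x_1=\mathbf 0$ and $f(\mathbf x;\xi)=(1-x_\xi)^2$ for a uniformly random coordinate $\xi$. The assumptions hold with $\alpha=1/8$, $G=4$ and $D=2$. Each $A_t$ is diagonal, so unsampled coordinates stay zero, and the coordinates of $\bar{\mathbf x}_T$ sum to at most $\sqrt T$. Jensen's inequality and comparison with $(1,\dots,1)/\sqrt d$ then give

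$$F(\bar{\mathbf x}_T)-F(\mathbf x^*)\ge\Big(1-\frac{\sqrt T}{d}\Big)^2-\Big(1-\frac1{\sqrt d}\Big)^2\ge\frac1{4\sqrt T}.$$

## 4. Theoretical analysis

We prove three lemmas, concerning the loss, the proximal mapping and the Newton step, and then deduce the theorems.

### 4.1. Supporting results

The first two lemmas are standard. Lemma 1 is a form of [2, Lemma 3], and the integral identity in its proof also appears in [5]. Lemma 2 is the usual inequality behind proximal methods; cf. [7].

**Lemma 1.** *Under Assumptions 1–3, for $\mathbf x\in\mathcal K$ and $w=\mathbf g_t^\top(\mathbf x-\mathbf x_t)$,*

$$f_t(\mathbf x)-f_t(\mathbf x_t)\ge w+\frac\gamma2w^2.$$

**Proof.** The concave function $e^{-\alpha f_t}$ lies below its tangent at $\mathbf x_t$, so $0<e^{-\alpha(f_t(\mathbf x)-f_t(\mathbf x_t))}\le1-\alpha w$. Hence

$$f_t(\mathbf x)-f_t(\mathbf x_t)\ge-\frac{\ln(1-\alpha w)}{\alpha}=w+w^2\int_0^1\frac{s\,ds}{1/\alpha-sw}\ge w+\frac\gamma2w^2,$$

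because $0<1/\alpha-sw\le1/\alpha+GD$. ∎

**Lemma 2.** *If $\mathbf x^+=\operatorname{prox}_r^Q(\mathbf y)$ and $\mathbf x\in\mathcal K$, then*

$$r(\mathbf x^+)-r(\mathbf x)\le\tfrac12\|\mathbf x-\mathbf y\|_Q^2-\tfrac12\|\mathbf x-\mathbf x^+\|_Q^2.$$

**Proof.** Compare the minimizer $\mathbf x^+$ with $\mathbf x^++s(\mathbf x-\mathbf x^+)$ for $s\in(0,1]$. Using the convexity of $r$ and dividing by $s$, we get

$$r(\mathbf x^+)-r(\mathbf x)\le(\mathbf x-\mathbf x^+)^\top Q(\mathbf x^+-\mathbf y)+\tfrac s2\|\mathbf x-\mathbf x^+\|_Q^2.$$

As $s\to0$, the right side tends to the claimed bound minus $\frac12\|\mathbf x^+-\mathbf y\|_Q^2$. ∎

For the third lemma, define probability densities on $\mathbb R^d$ by

$$p_t(\mathbf u)=\frac1{Z_t}e^{-\beta^2\|\mathbf u\|_{A_t}^2/2},\qquad Z_t=\int e^{-\beta^2\|\mathbf u\|_{A_t}^2/2}\,d\mathbf u,$$

and put

$$z_t(\mathbf u)=\beta\,\mathbf g_t^\top(\mathbf u-\mathbf x_t),\qquad \ell_t(\mathbf u)=z_t(\mathbf u)+\tfrac12z_t(\mathbf u)^2.$$

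**Lemma 3.** *For every $\mathbf u\in\mathbb R^d$,*

$$p_{t-1}(\mathbf u-\mathbf x_t)\,e^{-\ell_t(\mathbf u)}\le p_t(\mathbf u-\mathbf y_{t+1}).$$

**Proof.** By (3), the logarithms of both sides are quadratics in $\mathbf u$ with Hessian $-\beta^2A_t$ and with gradient $-\beta\mathbf g_t$ at $\mathbf x_t$. So the left side is a constant $c$ times the right side, and the right side has integral one. The reflection $\mathbf u\mapsto2\mathbf x_t-\mathbf u$ preserves $p_{t-1}(\mathbf u-\mathbf x_t)$ and changes the sign of $z_t(\mathbf u)$. Averaging the left side with its reflection and integrating gives

$$c=\int p_{t-1}(\mathbf u-\mathbf x_t)\,e^{-z_t(\mathbf u)^2/2}\cosh z_t(\mathbf u)\,d\mathbf u\le1,$$

since $\cosh z=\sum_{k\ge0}\frac{z^{2k}}{(2k)!}\le\sum_{k\ge0}\frac{z^{2k}}{2^kk!}=e^{z^2/2}$. ∎

### 4.2. Proof of Theorem 1

Fix $\mathbf x\in\mathcal K$. Lemma 3, followed by Lemma 2 with $Q=\beta A_t$, gives

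$$p_{t-1}(\mathbf x-\mathbf x_t)\,e^{-\ell_t(\mathbf x)}\le p_t(\mathbf x-\mathbf y_{t+1})\le p_t(\mathbf x-\mathbf x_{t+1})\,e^{\beta(r(\mathbf x)-r(\mathbf x_{t+1}))}. \tag{7}$$

Take logarithms and sum over $t$. The densities telescope, and $r(\mathbf x_1)\le r(\mathbf x_{T+1})$, so

$$\sum_{t=1}^T\Big(\beta\big(r(\mathbf x_t)-r(\mathbf x)\big)-\ell_t(\mathbf x)\Big)\le\ln\frac{p_T(\mathbf x-\mathbf x_{T+1})}{p_0(\mathbf x-\mathbf x_1)}\le\frac{\beta^2\epsilon D^2}2+\ln\frac{Z_0}{Z_T}\le\beta B_T. \tag{8}$$

For the last inequality, let $\kappa=1+G^2T/\epsilon$. Then

$$\|\mathbf u\|_{A_T}^2=\epsilon\|\mathbf u\|_2^2+\sum_{t=1}^T(\mathbf g_t^\top\mathbf u)^2\le\|\sqrt\kappa\,\mathbf u\|_{A_0}^2,$$

and the substitution $\mathbf v=\sqrt\kappa\,\mathbf u$ shows that $Z_T\ge\kappa^{-d/2}Z_0$.

Finally, Lemma 1 and $\beta\le\gamma$ give $\beta(f_t(\mathbf x_t)-f_t(\mathbf x))\le-\ell_t(\mathbf x)$. Thus the left side of (8) is at least $\beta$ times the regret. ∎

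**Remark 4.** Since $Z_t$ is proportional to $(\det A_t)^{-1/2}$, the quantity that controls the regret is the classical one. The simplification is that neither $Z_t$ nor the constant $c$ in Lemma 3 has to be evaluated. Table 1 lists the effect on each part of the proof.

**Table 1.** Ingredients of the two proofs.

| Task | Proof in [1], with the lemmas it cites | Present proof |
|---|---|---|
| Loss and regularizer | Two convexity inequalities | The same (Lemmas 1 and 2) |
| Cost of a Newton step | Bounded by $\mathbf g_t^\top A_t^{-1}\mathbf g_t/(2\beta)$ | Not computed |
| Summing the costs | Comparison with $\ln(\det A_t/\det A_{t-1})$ | Reflection and $\cosh z\le e^{z^2/2}$ |
| Dependence on $d$ | Eigenvalue bound for $\det A_T$ | Substitution $\mathbf v=\sqrt\kappa\,\mathbf u$ |

### 4.3. Proof of Theorem 2

For $|z|\le1/3$, we have

$$e^{z+z^2/2}\le1+z+\tfrac32z^2. \tag{9}$$

Indeed, $(1+z+\frac32z^2)e^{-z-z^2/2}$ equals one at $z=0$, and its derivative $\frac12z(1-3z)(2+z)e^{-z-z^2/2}$ has the sign of $z$ for $|z|<1/3$.

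Since $\beta\le\gamma/3$, we have $|z_t(\mathbf x^*)|\le\beta GD\le1/3$ and $\gamma/(2\beta)\ge3/2$. Therefore (9) and Lemma 1 give

$$e^{\ell_t(\mathbf x^*)}\le1+\beta\big(f_t(\mathbf x^*)-f_t(\mathbf x_t)\big).$$

The point $\mathbf x_t$ depends only on $\xi_1,\dots,\xi_{t-1}$, so

$$\mathbb E\big[e^{\ell_t(\mathbf x^*)}\,\big|\,\xi_1,\dots,\xi_{t-1}\big]\le1+\beta\big(L(\mathbf x^*)-L(\mathbf x_t)\big)\le e^{\beta(L(\mathbf x^*)-L(\mathbf x_t))}.$$

By successive conditioning, the sum

$$S=\sum_{t=1}^T\Big(\ell_t(\mathbf x^*)+\beta\big(L(\mathbf x_t)-L(\mathbf x^*)\big)\Big)$$

satisfies $\mathbb E[e^S]\le1$. By Markov's inequality, $S\le\ln(1/\delta)$ with probability at least $1-\delta$. On this event, adding (8) with $\mathbf x=\mathbf x^*$ cancels the terms $\ell_t(\mathbf x^*)$ and leaves

$$\beta\sum_{t=1}^T\big(F(\mathbf x_t)-F(\mathbf x^*)\big)\le\beta B_T+\ln\frac1\delta.$$

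Exp-concave functions are convex, so $F$ is convex, and Jensen's inequality yields (6). ∎

## 5. Conclusions

We have derived the regret bound of ProxONS, with its original constants, by telescoping the single chain (7). A reflection and a rescaling of a Gaussian integral take the place of the elliptical potential lemma. The same estimate gives the stochastic guarantee without the two concentration lemmas used previously.

The reflection relies on the gradient being evaluated at the center of the Gaussian. It would be interesting to find an equally short argument when the two points differ, as they do for the individual learners in MetaGrad [8].
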